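# Exact Limits on the Dot Product under Nonlinear Random Projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random projection is the standard way to compress data for algorithms that work with dot products. Its guarantees have been sharpened many times, but the sharp limits that are known concern linear maps. In this paper we determine how well the dot product can be preserved by any random map into $k$ dimensions. The map may be nonlinear and discontinuous, and its coordinates may have unlimited precision.

For every $\epsilon\in(0,1)$, we show that the smallest achievable probability of an additive error larger than $\epsilon$ is $(1-\epsilon^2)^{k/2+o(k)}$. The same holds for the probability of a sign flip at margin $\epsilon$. For every $k$ and every angle $\theta$, the smallest variance of an unbiased estimate is exactly $\sin^4\theta/(k(1+\cos^2\theta))$. We also show that the dimension $4\epsilon^{-2}\log(1/\delta)$ in the distributional Johnson-Lindenstrauss lemma is asymptotically optimal, constant included, among all nonlinear maps. Each optimum is attained by a Gaussian projection, at most with a correction for the projected lengths. The tail bounds combine the centrepoint theorem with Gromov's waist inequality. As an application we obtain the exact error exponent of the best feature map for compressive large margin classification.

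**General Terms:** Theory

**Keywords:** Random Projection; Nonlinear Sketching; Dot Product Preservation; Sign Flipping; Waist Inequality

## 1. INTRODUCTION

Random Projection (RP) compresses high dimensional vectors by a map that is drawn before the data are seen. Kabán [17] studied its effect on the dot product of two unit vectors at angle $\theta$. That work bounds each tail of the error by $\exp(-k\epsilon^2/8)$, and the probability of a sign flip by $\exp(-k\cos^2\theta/8)$. For Gaussian matrices the flipping probability is known exactly [9]. Li, Hastie and Church [22] showed that knowing the lengths of the vectors reduces the variance, by an amount that depends on $\theta$.

These results describe particular methods. They do not tell us how much of the error, or of its dependence on the angle, is forced by having only $k$ coordinates. An algorithm that consumes dot products does not require its input to have been produced linearly, and nonlinear sketches do improve on RP for some kinds of data [3].

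The existing lower bounds leave this question open. For linear maps, preserving a squared distance up to $1\pm\epsilon$ with failure probability $\delta$ takes $\Omega(\epsilon^{-2}\log(1/\delta))$ dimensions [16, 19]. Burr, Gao and Knoll [7] showed that the sharp constant is 4, which is the closest earlier result to ours. For nonlinear embeddings of finite sets, the optimal dimension is known up to constant factors [21, 2, 15]. Sharp bounds are known for estimating a correlation from a limited number of bits [13], but a real coordinate holds arbitrarily many bits. The Borsuk-Ulam theorem gives lower bounds when every sign must be preserved [14, 11], and related work treats a single embedding that must be approximately correct under every data distribution [8, 4]. Those bounds grow with the input dimension, so they describe requirements that RP itself does not meet.

In this paper we allow all random maps, and prove three sharp results.

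1. The optimal error exponent per coordinate is $\frac12\log\frac1{1-\epsilon^2}$, both for additive error $\epsilon$ and for sign flips at margin $\epsilon$ (Theorem 2.1).
2. At every angle, the variance obtained in [22] is the exact minimum for every finite $k$ (Theorem 3.1).
3. The constant 4 of [7] remains optimal without linearity (Corollary 4.2). This follows from a tail bound at a prescribed angle (Theorem 3.2).

The idea behind the tail bounds is to add Gaussian noise to the input and take a centrepoint of the resulting distribution of sketches. The centrepoint can be chosen continuously, however irregular the map is. By the waist inequality, this continuous map has a level set that is as easy to reach as a subspace of codimension $k$. No half-space can reliably separate two distributions with a common centrepoint, and a change of measure turns this into a lower bound on the error.

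### 1.1 Background and setting

**Definition (sketch).** A $k$-dimensional sketch is a random function of two unit vectors $x,y\in\mathbb R^d$ of the form
$$S(x,y)=f(x)^Tg(y)+a(x)+b(y),\tag{1}$$
where $f,g$ take values in $\mathbb R^k$ and $a,b$ are real valued. The four maps may have any joint distribution. We only require joint measurability in the random seed and the input.

The offsets $a,b$ let us include squared distances between embedded points. Appending $a(x)$ to $f(x)$ and $1$ to $g(y)$, we can always write
$$S(x,y)=f(x)^Tg(y)+b(y),\qquad f(x)\in\mathbb R^n,\quad n=k+1.\tag{2}$$
We extend these maps to nonzero vectors by normalising the input.

A pair $(X,Y)$ of standard Gaussian vectors is *$\rho$-correlated* if $X=\rho Y+\sqrt{1-\rho^2}\,G$, with $G$ a standard Gaussian vector independent of $Y$. We write $\chi_n$ for the length of a standard Gaussian vector in $\mathbb R^n$. The *depth* of a point $p$ under a probability measure is the infimum of the measures of the closed half-spaces containing $p$.

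We use two results from geometry.

**Theorem 1.1 (Centrepoint theorem [23]).** *Every Borel probability measure on $\mathbb R^n$ has a point of depth at least $1/(n+1)$.*

**Theorem 1.2 (Gaussian waist inequality [12], [1, Theorems 1.1 and 4.2]).** *Let $d>n$, let $F:\mathbb R^d\to\mathbb R^n$ be continuous, and let $W$ be standard Gaussian in $\mathbb R^d$. There is $p\in\mathbb R^n$ such that*
$$\Pr\{\operatorname{dist}(W,F^{-1}(p))\le t\}\ge\Pr\{\chi_n\le t\}\qquad\text{for all }t>0.$$
*If $F$ is odd, one may take $p=0$.*

Centrepoints have been combined with topological arguments before, notably in the central transversal theorem [24]. For a single coordinate without offsets, the sign problem is governed by Borell's noise stability inequality [5].

## 2. THE OPTIMAL TAIL BOUND ON THE DOT PRODUCT

The best guarantees that are available in every input dimension are
$$\delta_{\rm dot}(k,\epsilon)=\sup_d\inf_S\sup_{x,y}\Pr\{|S(x,y)-x^Ty|>\epsilon\},$$
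$$\delta_{\rm sign}(k,\epsilon)=\sup_d\inf_S\sup_{|x^Ty|>\epsilon}\Pr\{S(x,y)\cdot x^Ty\le0\}.$$
Clearly $\delta_{\rm sign}\le\delta_{\rm dot}$. Put
$$B_n(\rho)=\frac{(1-\rho^2)^{n/2}}{n+2}\exp\left(-\rho\sqrt{2n\log(n+2)}\right).$$

**Theorem 2.1 (Dot product under arbitrary random maps).** *For all $k\ge3$ and $\epsilon\in(0,1)$,*
$$\tfrac12B_{k+1}(\epsilon)\le\delta_{\rm sign}(k,\epsilon)\le\delta_{\rm dot}(k,\epsilon)\le2(1-\epsilon^2)^{(k-1)/2}.\tag{3}$$
*The upper bound holds for the sketch $S(x,y)=f(x)^Tf(y)$ with*
$$f(x)=\sqrt{1-\epsilon^2}\,\frac{Rx}{\|Rx\|},\tag{4}$$
*where $R$ is a $k\times d$ matrix with i.i.d. standard Gaussian entries.*

We prepare the proof with four lemmas. The first extracts a continuous map from an arbitrary one.

**Lemma 2.2 (Continuous centrepoints).** *Let $f:\mathbb R^d\to\mathbb R^n$ be measurable and let $\tau>0$. There is a continuous $c:\mathbb R^d\to\mathbb R^n$ such that, for every $u\in\mathbb R^d$ and every affine function $h$ with $h(c(u))\le0$,*
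$$\Pr\{h(f(u+\tau G))\le0\}\ge\frac1{n+2}.$$

*Proof.* Let $\nu_u$ be the law of $f(u+\tau G)$, and let $p_u$ have depth at least $1/(n+1)$ under $\nu_u$. The map $u\mapsto\nu_u$ is continuous in total variation. Hence $p_u$ has depth at least $1/(n+2)$ under $\nu_{u'}$ for all $u'$ in some ball around $u$.

Take a locally finite partition of unity $(\psi_i)$ subordinate to these balls, with $\psi_i$ supported in the ball around $u_i$, and put $c(u)=\sum_i\psi_i(u)p_{u_i}$. If $h(c(u))\le0$, then $h(p_{u_i})\le0$ for some $i$ with $\psi_i(u)>0$. The depth of this point under $\nu_u$ gives the claim. $\square$

The second lemma is a standard change of measure, also used in differential privacy [6]. Write $\ell_P(A)=\sqrt{2\log(1/P(A))}$.

**Lemma 2.3 (Change of measure).** *Let $P,Q$ be two laws of a finite sequence $\xi_0,\xi_1,\ldots$ that agree on $\xi_0$. Suppose that, given any past, $\xi_j$ is Gaussian with covariance $\tau_j^2I$ under both laws, and that the two means differ by at most $\mu_j\tau_j$ in norm. Then, with $\mu^2=\sum_j\mu_j^2$, every event $A$ satisfies*
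$$\ell_P(A)\le\ell_Q(A)+\mu.$$

*Proof.* Integrating out one variable at a time gives $\mathrm E_P(dQ/dP)^s\le e^{s(s-1)\mu^2/2}$ for $s>1$. By Hölder's inequality,
$$Q(A)\le e^{(s-1)\mu^2/2}P(A)^{1-1/s}.$$
We may assume $0<\mu<\ell_P(A)<\infty$. Taking $s=\ell_P(A)/\mu$ yields $Q(A)\le\exp(-(\ell_P(A)-\mu)^2/2)$. $\square$

The third lemma is the core of the lower bound.

**Lemma 2.4 (Two opposite Gaussians).** *Let $d>n$, let $f:\mathbb R^d\to\mathbb R^n$ be measurable, and let $\rho\in(0,1)$. For $y\in\mathbb R^d$ let $X_\pm\sim N(\pm\rho y,(1-\rho^2)I)$, and put*
$$e(y)=\inf_{h\ \rm affine}\Big[\Pr\{h(f(X_+))\le0\}+\Pr\{h(f(X_-))\ge0\}\Big].$$
*If $Y$ is standard Gaussian, then $\mathrm E\,e(Y)\ge B_n(\rho)$.*

*Proof.* Put $\tau=\sqrt{1-\rho^2}$, $\kappa=\rho/\tau$ and $\ell_0=\sqrt{2\log(n+2)}$. Take $c$ from Lemma 2.2. The map
$$F(v)=c(\rho v)-c(-\rho v)$$
is continuous and odd. Given $y$, let $v$ be a nearest zero of $F$. Put $t=\|y-v\|$ and $p=c(\rho v)=c(-\rho v)$.

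Let $h$ be affine. If $h(p)\le0$, the set $\{h\circ f\le0\}$ has probability at least $1/(n+2)$ under $N(\rho v,\tau^2I)$. Lemma 2.3, with one step and $\mu=\kappa t$, then gives
$$\Pr\{h(f(X_+))\le0\}\ge e^{-(\ell_0+\kappa t)^2/2}.$$
If $h(p)\ge0$, the same argument at $-\rho v$ bounds the other term of $e(y)$. So in both cases $e(y)\ge e^{-(\ell_0+\kappa t)^2/2}$.

This is decreasing in $t$, so the odd case of Theorem 1.2 gives
$$\mathrm E\,e(Y)\ge\mathrm E\,e^{-(\ell_0+\kappa\chi_n)^2/2}=\frac{(1-\rho^2)^{n/2}}{n+2}\,\mathrm E\,e^{-\ell_0\rho\chi_n}.$$
For the equality, we absorbed $e^{-\kappa^2\chi_n^2/2}$ into the Gaussian density and used $1+\kappa^2=1/(1-\rho^2)$. Jensen's inequality and $\mathrm E\chi_n\le\sqrt n$ complete the proof. $\square$

**Lemma 2.5 (Cosine of a Gaussian pair).** *Let $r$ be the cosine of the angle between a $\rho$-correlated pair in $\mathbb R^k$, where $k\ge3$ and $|\rho|<1$. For all $\eta\in(0,1)$,*
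$$\Pr\left\{r\le\frac{\rho-\eta}{1-\rho\eta}\right\}\le(1-\eta^2)^{(k-1)/2}.$$

*Proof.* By Fisher's formula [10], $r$ has density
$$\frac{k-1}{\pi}(1-\rho^2)^{k/2}(1-r^2)^{(k-3)/2}\int_0^\infty\frac{dw}{(\cosh w-\rho r)^k}.$$
Let $I_j=\int_0^{\pi/2}\cos^j\phi\,d\phi$, so that $I_j^2\le I_jI_{j-1}=\pi/(2j)$. Since $\cosh w\ge1+w^2/2$, the integral above is at most $\sqrt2\,(1-\rho r)^{1/2-k}I_{2k-2}$.

Substitute $r=\tanh z$ and $\rho=\tanh\zeta$. We have
$$1-\rho r=\frac{\cosh(z-\zeta)}{\cosh z\cosh\zeta},\qquad\cosh z\le2\cosh\zeta\cosh(z-\zeta).$$
Hence the density of $z$ is at most $\frac{2(k-1)}\pi I_{2k-2}\cosh^{1-k}(z-\zeta)$.

The event in the lemma is $\zeta-z\ge t_0$, where $\tanh t_0=\eta$. Now use $\cosh(t_0+t)\ge\cosh t_0\cosh t$ for $t\ge 0$, and $\int_0^\infty\cosh^{1-k}t\,dt=I_{k-2}$. The probability is at most
$$\frac{2(k-1)}\pi I_{2k-2}I_{k-2}\cosh^{1-k}t_0\le\sqrt{\frac{k-1}{2(k-2)}}\,(1-\eta^2)^{(k-1)/2},$$
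and the square root is at most 1. $\square$

*Proof of Theorem 2.1.* For the upper bound, let $\rho=x^Ty$. The sketch (4) returns $(1-\epsilon^2)r$, with $r$ as in Lemma 2.5. If $|\rho|=1$, the error is $\epsilon^2<\epsilon$. Otherwise, note that
$$\frac{\rho-\epsilon}{1-\rho\epsilon}-\frac{\rho-\epsilon}{1-\epsilon^2}=\frac{\epsilon(\rho-\epsilon)^2}{(1-\rho\epsilon)(1-\epsilon^2)}\ge0.$$
So Lemma 2.5 gives $\Pr\{S<\rho-\epsilon\}\le(1-\epsilon^2)^{(k-1)/2}$. Replacing $y$ by $-y$ gives the other tail.

For the lower bound, write the sketch as in (2), and suppose it flips the sign with probability at most $\delta$ whenever $|x^Ty|>\epsilon$. Take $\rho\in(\epsilon,1)$ and $\eta=(\rho-\epsilon)/(1-\rho\epsilon)$. For each seed and each $y$, $S$ is an affine function of $f(x)$. Lemma 2.4, averaged over the seed, gives
$$\Pr\{S(X_+,Y)\le0\}+\Pr\{S(X_-,Y)\ge0\}\ge B_n(\rho).$$
By Lemma 2.5 in dimension $d$, the cosine of $(X_+,Y)$ exceeds $\epsilon$ except with probability at most $(1-\eta^2)^{(d-1)/2}$. The same holds for $(-X_-,Y)$. Therefore
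$$\delta\ge\tfrac12B_n(\rho)-(1-\eta^2)^{(d-1)/2}.\tag{5}$$
Let $d\to\infty$, and then $\rho\downarrow\epsilon$. $\square$

Eq. (5) shows that the input dimension need not be very large: the exponent is the same whenever $d/k\to\infty$.

## 3. OPTIMAL ACCURACY AT A GIVEN ANGLE

Theorem 2.1 concerns the worst angle. We now ask how well a sketch can do if it is tuned to a particular cosine $\rho$. Define
$$V(\rho)=\frac{(1-\rho^2)^2}{1+\rho^2},\qquad J(\rho)=1-\rho^2+\rho^2\log\rho^2,\qquad J(0)=1.$$

### 3.1 The minimum variance

**Theorem 3.1 (Exact variance).** *Let $k\ge1$ and let $v:[-1,1]\to\mathbb R$ be continuous. Suppose that for every $d$ there is a $k$-dimensional sketch with $\mathrm E\,S(x,y)=x^Ty$ and $\operatorname{Var}S(x,y)\le v(x^Ty)$ for all unit $x,y$. Then*
$$v(\rho)\ge V(\rho)/k\qquad\text{for all }\rho\in[-1,1].$$
*Equality can be attained at any prescribed $\rho$.*

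*Proof.* For attainment we use the control variate form [20] of the estimator in [22]. Let $R$ have i.i.d. $N(0,1/k)$ entries, and put
$$S(x,y)=(Rx)^TRy-\beta\left(\|Rx\|^2+\|Ry\|^2-2\right),\qquad\beta=\frac\rho{1+\rho^2}.\tag{6}$$
This is unbiased. At cosine $t$ its variance is $[(1+4\beta^2)(1+t^2)-8\beta t]/k$, which equals $V(\rho)/k$ at $t=\rho$.

For the lower bound we may assume $0<\rho<1$, by continuity and by passing to $-S(x,-y)$. As in [13], we separate the common part of a correlated pair. Let $Z,X',Y'$ be independent standard Gaussian vectors in $\mathbb R^d$, $d\ge3$, and put
$$X=\sqrt\rho\,Z+\sqrt{1-\rho}\,X',\qquad Y=\sqrt\rho\,Z+\sqrt{1-\rho}\,Y'.$$
Let $r$ be the cosine of $(X,Y)$, and let $S=S(X,Y)$. As $d\to\infty$,
$$\mathrm E(S-\rho)^2\le\mathrm E\,v(r)+\mathrm E(r-\rho)^2\longrightarrow v(\rho).\tag{7}$$
Unbiasedness, Gaussian integration by parts in $X'$ and $Y'$, and Jensen's inequality give
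$$\mathrm E[S\,X'^TY']=\mathrm E[r\,X'^TY']=(1-\rho)\,\mathrm E\frac{d-2+r^2}{\|X\|\|Y\|}\ge(1-\rho)\Big(1-\frac2d\Big).\tag{8}$$

*Step 1: only $k$ directions contribute to (8).* Condition on the seed and on $Z$. Almost surely, $S$ is square integrable in $(X',Y')$. We claim that the matrix $C=\mathrm E_{X',Y'}[S\,X'Y'^T]$ has rank at most $k$.

Indeed, view $S$ as a function of $Y'$ for two different values of $X'$. The difference of these two functions lies in the span of $1,g_1,\ldots,g_k$. On the square integrable part of this span, the linear map $\psi\mapsto\mathrm E[\psi Y']$ vanishes on constants, so it has rank at most $k$. Thus, for almost all $X'$, the vector $\mathrm E_{Y'}[SY']$ lies in a fixed affine subspace of dimension at most $k$. Since $\mathrm EX'=0$, the claim follows.

Let $\Pi$ be the orthogonal projection onto the range of $C$. It depends only on the seed and $Z$. Put $T=X'^T\Pi Y'$. Since $\operatorname{tr}C=\operatorname{tr}(\Pi C)$ and $\mathrm ET=0$,
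$$\mathrm E[S\,X'^TY']=\mathrm E[(S-\rho)T].\tag{9}$$

*Step 2: the sketch does not see $Z$.* Fix the seed. Put $s=(1-\rho)/(1+\rho)$ and
$$U'=\frac{X'+Y'}{\sqrt2},\qquad D=\frac{X'-Y'}{\sqrt2},\qquad U=\sqrt{1-s}\,Z+\sqrt s\,U'.$$
The vectors $Z,U',D$ are independent, and $(X,Y)$ is a function of $(U,D)$. Also $T=(T_1-T_2)/2$, where
$$T_1=U'^T\Pi U'-\operatorname{tr}\Pi,\qquad T_2=D^T\Pi D-\operatorname{tr}\Pi.$$

Expand $\Pi(Z)=\sum_{j\ge0}\Pi_j(Z)$ by Hermite degree, and let $w_j=\mathrm E\|\Pi_j\|_F^2$. Then $\sum_jw_j\le k$, and
$$\bar\Pi:=\mathrm E[\Pi\mid U]=\sum_j(1-s)^{j/2}\Pi_j(U).$$
We have $\mathrm E[T_2\mid U,D]=D^T\bar\Pi D-\operatorname{tr}\bar\Pi$. This is orthogonal to all functions of $U$, and its second moment is $2\sum_j(1-s)^jw_j$.

Next, $\mathrm E[T_1\mid U,D]=\mathrm E[T_1\mid U]$. For a polynomial $h$ with Hermite components $h_j$, two integrations by parts in $U'$ give
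$$\mathrm E[h(U)T_1]=s\,\mathrm E\langle\nabla^2h(U),\bar\Pi\rangle=s\sum_j(1-s)^{j/2}\,\mathrm E\langle\nabla^2h_{j+2}(U),\Pi_j(U)\rangle.$$
Since $\mathrm E\|\nabla^2h_{j+2}\|_F^2=(j+1)(j+2)\,\mathrm Eh_{j+2}^2$, Cauchy-Schwarz shows that the second moment of $\mathrm E[T_1\mid U]$ is at most $s^2\sum_j(j+1)(j+2)(1-s)^jw_j$.

Adding the two orthogonal parts,
$$\mathrm E\big(\mathrm E[T\mid U,D]\big)^2\le\frac14\sum_j(1-s)^j\big[2+s^2(j+1)(j+2)\big]w_j.$$
The coefficient of $w_j$ is largest at $j=0$. To see this, use $s\ge s^2$ to get
$$(2+2s^2)(1-s)^{-j}\ge2s^2+2+2js+j(j+1)s^2\ge2+s^2(j+1)(j+2).$$
Consequently, for almost every seed,
$$\mathrm E\big(\mathrm E[T\mid U,D]\big)^2\le k\,\frac{1+s^2}2=k\,\frac{1+\rho^2}{(1+\rho)^2}.\tag{10}$$

Finally, $S$ is a function of the seed and $(U,D)$, so in (9) we may replace $T$ by this conditional expectation. Cauchy-Schwarz with (8) and (10) gives
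$$(1-\rho)^2\Big(1-\frac2d\Big)^2\le k\,\frac{1+\rho^2}{(1+\rho)^2}\,\mathrm E(S-\rho)^2.$$
Let $d\to\infty$ and use (7). $\square$

The Fisher information about $\rho$ in one $\rho$-correlated pair of real numbers is $1/V(\rho)$. So the theorem says that $k$ coordinates, each of which may depend on the entire input, obey the Cramér-Rao bound for $k$ Gaussian samples.

### 3.2 The tail probability

Let $\delta_\rho(k,\epsilon)$ be defined like $\delta_{\rm dot}(k,\epsilon)$, but with the inner supremum restricted to pairs with $|x^Ty-\rho|\le2\epsilon$.

**Theorem 3.2 (Tails at a given angle).** *Let $\rho\in(-1,1)$ and $\eta\in(0,1)$. For every sufficiently small $\epsilon>0$ and all $k\ge k_0(\rho,\eta,\epsilon)$,*
$$\exp\left(-\frac{(1+\eta)k\epsilon^2}{2J(\rho)}\right)\le\delta_\rho(k,\epsilon)\le\exp\left(-\frac{(1-\eta)k\epsilon^2}{2V(\rho)}\right).$$

*Proof.* The estimator (6) is an average of $k$ i.i.d. uniformly subexponential terms, whose variance is $V(\rho)+O(\epsilon)$ on the pairs considered. Bernstein's inequality gives the upper bound.

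For $\rho=0$, the lower bound follows from the proof of Theorem 2.1, using a correlation in $(\epsilon,2\epsilon)$. By reflection it remains to treat $0<\rho<1$. We generate $X$ from $Y$ in $m$ steps, and apply the waist inequality at each step.

*Step 1: two Gaussian chains.* Fix $m\ge2$ and put $q=\rho^{1/m}$. For small $\lambda>0$ and $2\le j\le m$, let
$$\alpha_j=\lambda q^{m-j}\sqrt{1-q^{2j-2}},\qquad\tau_j^2=1-q^2-\alpha_j^2,\qquad\kappa^2=\sum_{j=2}^m\frac{\alpha_j^2}{\tau_j^2}.$$
For $\sigma=\pm1$ we define a law $P_\sigma$ of $(Y,Z_1,\ldots,Z_m)$. The pair $(Y,Z_1)$ is $\rho_1$-correlated, with $\rho_1=q$. For $j\ge2$, using fresh standard Gaussian vectors $G_j$, set
$$W_j=\sigma\frac{Y-\rho_{j-1}Z_{j-1}}{\sqrt{1-\rho_{j-1}^2}},\qquad M_j=qZ_{j-1}+\alpha_jW_j,\qquad Z_j=M_j+\tau_jG_j,$$
$$\rho_j=q\rho_{j-1}+\sigma\alpha_j\sqrt{1-\rho_{j-1}^2}.$$
By induction, $W_j$ is standard Gaussian and independent of $Z_{j-1}$, and $(Y,Z_j)$ is $\rho_j$-correlated.

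Let $\Lambda=\sum_{j=2}^mq^{2(m-j)}(1-q^{2j-2})$. As $\lambda\to0$,
$$\rho_m=\rho+\sigma\lambda\Lambda+O(\lambda^2),\qquad\kappa^2=\frac{\lambda^2\Lambda}{1-q^2}+O(\lambda^4).$$
Summing the series gives
$$J_m:=(1-q^2)\Lambda=1-\rho^2-m\rho^2(\rho^{-2/m}-1),$$
which tends to $J(\rho)$ as $m\to\infty$. Fix $\eta'\in(0,1)$ and choose $\lambda=(1+\eta')\epsilon/\Lambda$. For small $\epsilon$ we then have $\kappa<1$ and
$$\epsilon<\sigma(\rho_m-\rho)<2\epsilon,\qquad\kappa^2=\frac{(1+\eta')^2\epsilon^2}{J_m}+O(\epsilon^4).\tag{11}$$

*Step 2: nested centrepoints.* Fix the seed, write $S$ as in (2), and let $d>n$. We define maps $f_m=f,f_{m-1},\ldots,f_1$ from $\mathbb R^d$ to $\mathbb R^n$, none of which depends on $\sigma$.

Given $f_j$, let $c_j$ be the map of Lemma 2.2 for $f_j$ and $\tau_j$. Partition $\mathbb R^d$ into cubes of diameter at most $\alpha_j$. For a cube with centre $z$, apply Theorem 1.2 to $v\mapsto c_j(qz+\alpha_jv)$, and let $f_{j-1}$ equal the resulting value $p$ throughout that cube.

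Put $t=2\kappa\sqrt n/(1-\kappa)$ and $L=\sqrt n+t+2$. Call step $j$ *good* if
$$\operatorname{dist}\big(M_j,\ c_j^{-1}(f_{j-1}(Z_{j-1}))\big)<\alpha_jL.$$
Since $W_j$ is independent of $Z_{j-1}$, the choice of $f_{j-1}$ ensures that step $j$ fails to be good with $P_\sigma$-probability at most $\Pr\{\chi_n>\sqrt n+t\}\le e^{-t^2/2}$. Let $\mathcal B$ be the event that some step is not good. Then $P_\sigma(\mathcal B)\le me^{-t^2/2}$.

*Step 3: moving onto the level sets.* Define $Q_\sigma$ by the same recursion as $P_\sigma$, with one change. At a good step, replace the mean $M_j$ by a point of $c_j^{-1}(f_{j-1}(Z_{j-1}))$ within distance $\alpha_jL$ of it. Only countably many level sets occur, so we can make this choice measurable by fixing a countable dense subset of each.

Lemma 2.3 applies with $\mu=\kappa L$. In particular,
$$\ell_{Q_\sigma}(\mathcal B)\ge t-\sqrt{2\log m}-\kappa L=\kappa\sqrt n-2\kappa-\sqrt{2\log m}.$$
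Hence $Q_\sigma(\mathcal B)\le\frac14(n+2)^{-m}$ for all $n$ above a threshold that depends neither on $d$ nor on the sketch.

*Step 4: one of the chains produces an error.* Let
$$H_\sigma=\{p\in\mathbb R^n:\ \sigma(p^Tg(Y)+b(Y)-\rho)\le0\}.$$
The two sets $H_{\pm1}$ cover $\mathbb R^n$, and the law of $(Y,Z_1)$ does not depend on $\sigma$. So for one choice of $\sigma$ we have $Q_\sigma\{f_1(Z_1)\in H_\sigma\}\ge1/2$.

Suppose $f_{j-1}(Z_{j-1})\in H_\sigma$ and step $j$ is good. Under $Q_\sigma$ the mean $u$ of $Z_j$ then satisfies $c_j(u)\in H_\sigma$. By Lemma 2.2, $f_j(Z_j)\in H_\sigma$ with conditional probability at least $1/(n+2)$. By induction, the event
$$\mathcal A=\{f(Z_m)\in H_\sigma\}=\{\sigma(S(Z_m,Y)-\rho)\le0\}$$
satisfies $Q_\sigma(\mathcal A\cup\mathcal B)\ge\frac12(n+2)^{-m}$. Therefore $Q_\sigma(\mathcal A)\ge\frac14(n+2)^{-m}$, and Lemma 2.3 gives
$$\ell_{P_\sigma}(\mathcal A)\le\kappa\,\frac{1+\kappa}{1-\kappa}\sqrt n+O\big(\sqrt{m\log n}\big).$$

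This bounds $P_{+1}\{S\le\rho\}+P_{-1}\{S\ge\rho\}$ from below for every seed, and hence on average. As $d\to\infty$, the cosine of $(Z_m,Y)$ tends to $\rho_m$ in probability. By (11), each of the two events then represents an error larger than $\epsilon$ on an admissible pair, outside an event of vanishing probability. Thus
$$\limsup_{k\to\infty}\frac1k\log\frac1{\delta_\rho(k,\epsilon)}\le\frac{\kappa^2}2\Big(\frac{1+\kappa}{1-\kappa}\Big)^2.$$
Choose $m$ large and $\eta'$ small, and then $\epsilon$ small. By (11), the right hand side is less than $(1+\eta)\epsilon^2/(2J(\rho))$. $\square$

## 4. COROLLARIES AND COMPARISON WITH EARLIER RESULTS

**Corollary 4.1 (Optimal dimension for the dot product).** *Let $\delta\to0$, with $\epsilon$ bounded away from 1 and $\log(1/\epsilon)=o(\log(1/\delta))$. The least $k$ with $\delta_{\rm dot}(k,\epsilon)\le\delta$, and the least $k$ with $\delta_{\rm sign}(k,\epsilon)\le\delta$, both equal*
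$$(2+o(1))\,\frac{\log(1/\delta)}{\log\frac1{1-\epsilon^2}}.$$

*Proof.* For $k$ of this order, $\epsilon^2k=O(\log(1/\delta))$ and $\log k=o(\log(1/\delta))$. So both ends of (3) equal $(1-\epsilon^2)^{k/2}\delta^{o(1)}$. $\square$

Thus estimating the dot product to within $\epsilon$ costs asymptotically no more than finding its sign at margin $\epsilon$. For small $\epsilon$, the constant 8 in the exponents of [17] can be brought down to 2, and no further by any method. The Gaussian flipping probability of [9] has the best possible exponent at every acute or obtuse angle.

**Corollary 4.2 (Nonlinear Johnson-Lindenstrauss maps).** *Let $\eta>0$, let $\epsilon$ be sufficiently small, and let $k\ge k_0(\eta,\epsilon)$. Suppose that for every $d$ there is a random map $f$ into $\mathbb R^k$ such that, for all unit $x,y\in\mathbb R^d$,*
$$\Pr\Big\{\big|\,\|f(x)-f(y)\|^2-\|x-y\|^2\big|>\epsilon\|x-y\|^2\Big\}\le\delta.$$
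*Then $\delta\ge\exp(-(1+\eta)k\epsilon^2/4)$.*

*Proof.* The function $S(x,y)=1-\frac12\|f(x)-f(y)\|^2$ is a $k$-dimensional sketch. Its error is at most $\epsilon(1-x^Ty)$ with probability at least $1-\delta$.

Fix $\rho\in(0,1)$ and put $\epsilon'=(1-\rho)\epsilon/(1-2\epsilon)$. If $|x^Ty-\rho|\le2\epsilon'$, then $\epsilon(1-x^Ty)\le\epsilon'$. Hence $\delta\ge\delta_\rho(k,\epsilon')$. Since $J(\rho)/(1-\rho)^2\to2$ as $\rho\to1$, the claim follows from Theorem 3.2 with $\rho$ close enough to 1. $\square$

Gaussian RP attains this exponent, and [7] proved its optimality among linear maps. It is instructive to set the two corollaries against the aim of [17], which was to bring the guarantee for the dot product up to that for the distance. When each is done optimally and $\epsilon$ is small, the dot product needs only half as many dimensions.

**Corollary 4.3 (Relative distortion).** *In the setting of Theorem 3.1, at any angle with $\cos\theta\ne0$,*
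$$\frac{\sqrt{v(\cos\theta)}}{|\cos\theta|}\ge\frac{\sin^2\theta}{|\cos\theta|\sqrt{k(1+\cos^2\theta)}},$$
*and equality can be attained.*

*Proof.* Substitute $\rho=\cos\theta$ in Theorem 3.1. $\square$

For RP, the coefficient of variation is unbounded [22], and [17] located its divergence at the right angle. Corollary 4.3 shows that no unbiased sketch can remove this divergence, or even lower its leading coefficient. The symmetry between acute and obtuse angles that [17] found for RP also holds for the optimum over all sketches.

## 5. NUMERICAL COMPARISON

Here we evaluate the formulas above; no simulation is involved. Table 1 gives error exponents per coordinate. The third column is the exponent of plain Gaussian RP at $x=y$, which limits its worst case guarantee.

| $\epsilon$ | $\epsilon^2/8$, from [17] | $\frac12(\epsilon-\log(1+\epsilon))$ | Optimum over all sketches |
|---|---|---|---|
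| 0.1 | 0.00125 | 0.00234 | 0.00503 |
| 0.3 | 0.01125 | 0.01882 | 0.04716 |
| 0.5 | 0.03125 | 0.04727 | 0.14384 |

*Table 1: Error exponents for additive error $\epsilon$.*

Table 2 uses three of the angles tested in [17]. The second and third columns are $k$ times the variance of plain Gaussian RP and of the optimal sketch.

| $\rho$ | $1+\rho^2$ | $V(\rho)$ | $J(\rho)$ |
|---|---|---|---|
| ±0.062 | 1.004 | 0.989 | 0.975 |
| ±0.527 | 1.278 | 0.408 | 0.366 |
| ±0.827 | 1.684 | 0.059 | 0.056 |

*Table 2: Dependence on the angle.*

The ratio $V/J$ measures the gap in Theorem 3.2. It tends to 1 as $\rho\to0$ and as $|\rho|\to1$. Numerically, its largest value is about 1.12.

## 6. AN APPLICATION TO COMPRESSIVE CLASSIFICATION

The risk bounds for compressive classifiers in [9, 17] contain a penalty for compression that decays exponentially in $k$. We now show that every feature map chosen in advance of the task pays such a penalty, and we identify the best rate.

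Say that a distribution $\mathcal D$ of unit vectors $x$ and labels $\sigma=\pm1$ has *margin* $\gamma$ if $\sigma w^Tx\ge\gamma$ almost surely for some unit vector $w$. For a random feature map $f$ into $\mathbb R^k$, let
$$\operatorname{err}(f,\mathcal D)=\mathrm E_f\inf_{h\ \rm affine}\Pr_{\mathcal D}\{\sigma h(f(x))\le0\}.$$
This is the error that remains with unlimited training data.

**Theorem 6.1.** *For all $\gamma\in(0,1)$ and $k\ge3$,*
$$\tfrac12B_k(\gamma)\le\sup_d\,\inf_f\,\sup_{\mathcal D\text{ of margin }\gamma}\operatorname{err}(f,\mathcal D)\le(1-\gamma^2)^{(k-1)/2}.$$

*Proof.* For the upper bound, take a Gaussian $R$, with $f(x)=Rx$ and $h(p)=(Rw)^Tp$. Apply Lemma 2.5 to each labelled point, with $\rho=\sigma w^Tx$ and $\eta=\gamma$. Points with $\rho=1$ are almost surely classified correctly.

For the lower bound, fix $\rho\in(\gamma,1)$. Given $y\ne0$, draw a uniform label $\sigma$ and a vector $X\sim N(\sigma\rho y,(1-\rho^2)I)$, and put $x=X/\|X\|$. For a fixed $f$, the least error of an affine classifier on this distribution is $e(y)/2$, in the notation of Lemma 2.4.

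Let $\mathcal D_y$ be this distribution conditioned on $\sigma x^Ty\ge\gamma\|y\|$, so that $\mathcal D_y$ has margin $\gamma$. The conditioning changes every probability by at most the probability $\pi(y)$ of the discarded event. By Lemma 2.5, $\mathrm E\,\pi(Y)\to0$ as $d\to\infty$. By Lemma 2.4,
$$\mathrm E_Y\operatorname{err}(f,\mathcal D_Y)\ge\tfrac12B_k(\rho)-\mathrm E\,\pi(Y).$$
Let $d\to\infty$, and then $\rho\downarrow\gamma$. $\square$

### 6.1 Discussion

The lower bound covers random kernel features and random neural networks of any depth, provided that they output $k$ features and a linear classifier is trained on top. Kamath, Montasser and Srebro [18] used RP to show that $O(\gamma^{-2}\log(1/\delta))$ random features suffice for error $\delta$. For fixed $\gamma$ and $\delta\to0$, Theorem 6.1 shows that the number needed is $(2+o(1))\log(1/\delta)/\log\frac1{1-\gamma^2}$.

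## 7. CONCLUSIONS

We determined the optimal error exponent for the dot product and for its sign, the optimal variance at every angle, and the optimal constant for distances, in each case over all random maps into $k$ dimensions. Normalising the projected vectors, or correcting for their lengths, is the only nonlinearity needed to reach these limits.

Two questions remain open. At intermediate angles, Theorem 3.2 leaves a gap between $J$ and $V$; we expect $V$ to be correct there too, but have not proved it. Also, our tail bounds lose a subexponential factor through the depth $1/(n+2)$, so they do not give the sharp dimension when $\delta$ is held fixed and $\epsilon\to0$. All the results concern maps drawn independently of the data, and do not limit embeddings fitted to a given finite set.
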